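# The Sparsity of Continuous Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many features of a continuous code must be nonzero at a point, if linear functions of its $N$ features are to approximate all functions of Hölder smoothness $s>2$ uniformly on a $d$-dimensional cube or compact smooth manifold. With at most $d$ nonzeros, the error cannot tend to zero. With $d+1$ nonzeros, no continuous code improves on the rate $N^{-2/d}$ of local coordinate coding. For $0<\eta\le 1/2$, a multi-layer code reaches the rate $N^{-(1-\eta)s/d}$ with only $d+O_s(\log(1/\eta))$ nonzeros, and every continuous code with this rate needs $d+\Omega_s(\min\{d,\log(1/\eta)\})$. The constants in the error rates depend on the manifold.

## 1 Introduction

A sparse code followed by a linear predictor has two costs. The codebook size $N$ is the number of weights to be learned, and the number $k$ of nonzero features is the number of weights read in one prediction. Local coordinate coding (LCC) [15] explains how such a model approximates a nonlinear function. On a $d$-dimensional domain, barycentric coordinates give uniform error $O(N^{-2/d})$ with $k=d+1$. We call this approximation of order two.

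Local tangents [14] and the deep coding network of Lin, Zhang, Zhu and Yu [10] were introduced to go beyond order two. The latter attaches a second code to each first-layer anchor and multiplies the two codes. With exact barycentric coordinates in both layers, it reaches order three using up to $(d+1)(d+2)$ nonzeros. Lagrange finite elements [3] reach the integer order $r$ with $\binom{d+r-1}{d}$ nonzeros. We know of no earlier continuous scheme of order above two with $o(d^2)$ nonzeros. The network in [10] was proposed both for accuracy and to save computation, so it is natural to ask how much sparsity higher order really costs.

We study this question for codes that depend continuously on the input, as barycentric coordinates, their products, and uniquely determined sparse coding solutions do. Discontinuous schemes, such as winner-take-all codes [4] and multipartite tables [5], are not subject to the topological obstruction studied here.

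The answer is that the dimension and the order contribute *additively*. Continuity costs $d$ nonzeros, and this cost is paid once for all layers together. Any order strictly below the smoothness of the target then needs a further number of nonzeros that is independent of $d$. For fixed smoothness and large $d$, we determine this number up to a constant factor. For example, a function with Lipschitz Hessian, the setting of [10], can be approximated to order $2.99$ with $d+O(1)$ nonzeros. The lower bounds apply to all continuous features, whatever architecture or training method produced them.

Several known ideas enter the proofs. The construction splits the input into digits, as in [5], and interpolates along a curve through stored points, as in multipoint polynomial evaluation [2]. It also uses colored covers [11] and the edgewise subdivision of a simplex [6]. The lower bound refines the dimension theory of covers [8] through deformations in the style of [7]. It then uses cell sampling [9, 12], together with the maximal-link device from work on sunflowers [1]. The main new steps are a decomposition of point evaluation into a bounded number of *continuous* terms with small ranges, and a proof that an accurate continuous code with $d+q$ nonzeros has many points with fewer than $2q$ nonzeros.

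## 2 Continuous Coding and Nonlinear Function Approximation

Throughout, $X$ is either the cube $[0,1]^d$ or a compact smooth $d$-dimensional submanifold of $\mathbb R^D$ without boundary, and $d\ge1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The letters $c,C$ denote positive constants. They may depend on $X$ and on the fixed parameters $s,r,k,\ell$, but not on the codebook size, the scales, or the target function.

**Definition 2.1 (Smoothness Conditions)** *Let $s>2$, and write $s=s_0+\vartheta$ with $s_0$ an integer and $0<\vartheta\le1$. The class $\mathcal F^s$ consists of the functions on the ambient space whose partial derivatives of order at most $s_0$ are bounded by $1$, and which satisfy*
$$|\partial^\alpha f(x)-\partial^\alpha f(x')|\le\|x-x'\|^\vartheta\qquad(|\alpha|=s_0).$$

The case $s=3$ corresponds to a Lipschitz Hessian.

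**Definition 2.2 (Continuous Coding)** *A continuous code of size $N$ is a continuous map $\gamma:X\to\mathbb R^N$. Let $S(x)$ be the support of $\gamma(x)$. The code has at most $k$ nonzeros if $|S(x)|\le k$ for all $x$. Its error is*
$$E_s(\gamma)=\sup_{f\in\mathcal F^s}\ \inf_{w\in\mathbb R^N}\ \max_{x\in X}|f(x)-w^\top\gamma(x)|.$$
*Let $e_s(N,k)$ be the infimum of this error over all such codes. Let $k_s(r)$ be the least $k$ for which $e_s(N,k)=O(N^{-r/d})$ as $N\to\infty$.*

The definition requires no anchors, locality, signs or bounds on the weights. Even dense features cannot have order $r>s$ [13]. Our first result describes the sparsest codes.

**Theorem 2.1 (Codes with at Most $d+1$ Nonzeros)** *Let $s>2$. For all $N\ge1$,*
$$e_s(N,d)\ge c,\qquad cN^{-2/d}\le e_s(N,d+1)\le CN^{-2/d}.$$

Thus single-layer LCC has the least possible number of nonzeros, and it has the best rate for that number. No amount of depth or smoothness changes this. The main result describes what happens with more nonzeros.

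**Theorem 2.2 (Higher-order Continuous Coding)** *There is an absolute constant $C_0$ such that, for every $X$ as above, every $s>2$ and every $0<r<s$,*
$$\min\left\{\frac d4,\ \frac{s-2}{48}\ln\frac{s}{s-r}\right\}\ \le\ k_s(r)-d\ \le\ C_0\,s^2\ln s\,\left\lceil\log_2\frac{s}{s-r}\right\rceil. \tag{1}$$

The right side of (1) does not depend on $d$, on $D$, or on the shape of the manifold. Taking $r=(1-\eta)s$ with $\eta\le1/2$ gives
$$k_s((1-\eta)s)=d+\Theta_s(\log(1/\eta))\qquad\text{whenever } d\ge\log(1/\eta).$$
For very smooth targets, with $2\le r\le s/2$, we can apply the upper bound with $2r$ in place of $s$. Since $\ln\frac{s}{s-r}\ge r/s$, this gives
$$\min\{d/4,\ r/96\}\le k_s(r)-d\le4C_0r^2\ln(2r).$$

Two standard reductions simplify the proofs. First, composing with the retraction of a tubular neighborhood and multiplying by a cutoff shows that a smooth change of embedding changes the restricted class $\mathcal F^s|_X$ by at most a constant factor. By Whitney's embedding theorem, we may therefore assume $D\le2d+1\le3d$ in the upper bound. For the cube we take $D=d$. Second, the same argument transfers Hölder functions from a cube in a chart to $X$. Hence the lower bounds need only be proved for the cube.

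## 3 Multi-layer Coding Network

This section proves the upper bound in (1). Each layer handles one range of scales and is a sum of continuous terms with small ranges. All terms in all layers are then rounded together.

### 3.1 Joint Rounding

Interpolating $n$ continuous maps separately on a triangulation uses $n(d+1)$ nonzeros. The following lemma replaces this product by a sum.

**Lemma 3.1 (Joint Rounding)** *Let $\Phi_1,\dots,\Phi_n$ be continuous maps from $X$ into normed spaces. Suppose that every value of $\Phi_a$ is within $\epsilon_a>0$ of a finite set $\mathcal D_a$. Then there is a continuous nonnegative code $[\gamma_{a,u}]_{a\le n,\,u\in\mathcal D_a}$ with at most $d+n$ nonzeros such that, for all $a$ and $x$,*
$$\sum_{u\in\mathcal D_a}\gamma_{a,u}(x)=1,\qquad\Big\|\sum_{u\in\mathcal D_a}\gamma_{a,u}(x)u-\Phi_a(x)\Big\|\le2\epsilon_a.$$

*Proof.* Triangulate $X$ so finely that each $\Phi_a$ varies by at most $\epsilon_a$ on every simplex. Order the vertices, and let $\lambda_p$ be the hat function of the vertex $p$. Choose $u_a(p)\in\mathcal D_a$ within $\epsilon_a$ of $\Phi_a(p)$. Define two partitions of $[0,1]$ by
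$$I_p(x)=\Big[\sum_{p'<p}\lambda_{p'}(x),\ \sum_{p'\le p}\lambda_{p'}(x)\Big],\qquad J_a=\Big[\frac{a-1}n,\frac an\Big],$$
and put
$$\gamma_{a,u}(x)=n\sum_{p:\,u_a(p)=u}\operatorname{length}(I_p(x)\cap J_a).$$
These functions are continuous, and they sum to one for each $a$. At most $d+1$ of the intervals $I_p(x)$ have positive length, so the common refinement of the two partitions has at most $d+n$ pieces. Finally, $\sum_u\gamma_{a,u}(x)u$ is a convex combination of points $u_a(p)$ with $\lambda_p(x)>0$, and each of these is within $2\epsilon_a$ of $\Phi_a(x)$. ∎

### 3.2 Single Layer Formulation

Fix an integer $\ell\ge2$, and put
$$m=2^\ell-1,\qquad\mu=\lceil m/\ell\rceil.$$
For $0<\rho\le1$, let $\mathcal G_\rho$ be the set of $g\in C^m(\mathbb R^D)$ with $|\partial^\alpha g|\le\rho^{-|\alpha|}$ for all $|\alpha|\le m$. For a finite set $V\subset\mathbb R^D$, we give $\mathbb R^V$ the 1-norm and denote its basis vectors by $\mathbf e_v$. We write $\langle u,g\rangle=\sum_vu_vg(v)$.

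**Lemma 3.2 (Single-layer Decomposition)** *Assume $D\le3d$. For every $0<\rho\le1$ and every integer $B\ge2$, there are a finite set $V\subset\mathbb R^D$ and a continuous map $\Phi:X\to\mathbb R^V$ with the following properties.*

1. *For all $g\in\mathcal G_\rho$ and $x\in X$, we have $|g(x)-\langle\Phi(x),g\rangle|\le CB^{-m}$.*
2. *We have $|V|\le C(B^{3\ell}/\rho)^d$, and $\Phi(x)$ has at most $(D+1)m$ nonzeros.*
3. *If $D\ge\mu$, then $\Phi$ is a sum of $2\mu m$ continuous maps. The range of each is within $B^{-m}$ of a set of at most $C(B^{6\ell}/\rho)^d$ points.*

*Proof.* Dilate space by $1/\rho$. Then $X$ meets at most $C\rho^{-d}$ cubes of the unit grid, and the derivatives of $g$ up to order $m$ are bounded by $1$.

*Lattice points.* Every $z\in B^{-m}\mathbb Z^D$ has a unique expansion
$$z=z_0+\sum_{j=2}^m\xi_jB^{-j},\qquad z_0\in B^{-1}\mathbb Z^D,\quad\xi_j\in\{0,\dots,B-1\}^D.$$
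Group the digits into dyadic blocks, and define the curve
$$c_z(t)=z_0+\sum_{l=1}^{\ell-1}B^{-2^l}\sum_{j=0}^{2^l-1}\xi_{2^l+j}\,t^j. \tag{2}$$
Then $c_z(1/B)=z$. Block $l$ has degree at most $2^l-1$, and its coefficients have entries at most $B^{-(2^l-1)}$. Only blocks with $2^l-1\ge j$ contribute to the $j$-th derivative. Therefore
$$\|c_z^{(j)}(t)\|\le CB^{-j}\qquad(1\le j\le m,\ 0\le t\le m).$$
By the chain rule, the $m$-th derivative of $g\circ c_z$ is at most $CB^{-m}$ on $[0,m]$.

Put $v_i(z)=c_z(i)$ for $i=0,\dots,m-1$. Let $\omega_i$ be the Lagrange weights that evaluate at $1/B$ the polynomial interpolating at these $m$ nodes. The weights do not depend on $z$, and $|\omega_i|\le C$. The remainder formula for interpolation gives
$$\Big|g(z)-\sum_i\omega_i\,g(v_i(z))\Big|\le CB^{-m}. \tag{3}$$

*Other points.* Use the standard triangulation of the lattice $B^{-m}\mathbb Z^D$. The vertices of a simplex are obtained by starting at a lattice point and adding $B^{-m}$ to each coordinate once, in some order. With $\lambda_z$ the hat functions, define
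$$\Phi(x)=\sum_z\lambda_z(x)\sum_{i=0}^{m-1}\omega_i\,\mathbf e_{v_i(z)}.$$
Here $z$ ranges over the vertices of simplices that meet $X$, and $V$ is the set of all resulting $v_i(z)$. Property 1 follows from (3) and the bound on $\nabla g$.

The point $z_0$ takes at most $C\rho^{-d}B^D$ values. At an integer node, each of the $\ell-1$ inner sums in (2) is an integer vector with entries in $[0,CB]$. Hence $|V|\le C\rho^{-d}B^{\ell D}$. At most $D+1$ hat functions are nonzero at a point, so Property 2 follows.

*Splitting into terms.* Color the lattice point $z$ by the sum of the coordinates of $B^mz$, modulo $D+1$. Each simplex has one vertex of each color. Since $D\ge\mu$, we have $D+1\le2\mu\lfloor D/\mu\rfloor$. We can thus divide the colors into $2\mu$ possibly empty groups, each of size at most $D/\mu$. For a group $G$ and a node $i$, put
$$\Phi_{G,i}(x)=\omega_i\sum_{z:\ \operatorname{color}(z)\in G}\lambda_z(x)\,\mathbf e_{v_i(z)}.$$
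These $2\mu m$ maps are continuous, and their sum is $\Phi$.

To bound their ranges, consider adding $B^{-m}$ to one coordinate of $z$. This raises one digit, or $z_0$, by one unit, and lowers all later digits by $B-1$. There are only $m$ such carry patterns. By (2), the pattern determines the change in that coordinate of $v_i(z)$. Consequently, the list of the points $v_i(z)$ over the vertices of a simplex, ordered by color, is determined by its entry at the starting vertex and one of at most $C$ further choices. There are at most $C|V|$ such lists.

Given the list, $\Phi_{G,i}(x)$ is a linear function, with bounded coefficients, of at most $D/\mu$ numbers in $[0,1]$. Round these numbers to a grid of spacing $cB^{-m}$. The range of $\Phi_{G,i}$ is then within $B^{-m}$ of a set of size at most
$$C|V|B^{mD/\mu}\le C\rho^{-d}B^{2\ell D}\le C(B^{6\ell}/\rho)^d.\qquad∎$$

The grouping of colors is what keeps the codebook small. Each term carries only a fraction $1/\mu$ of the continuous coordinates, so these coordinates can be quantized very finely.

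### 3.3 Multi-layer Extension

*Proof of the upper bound in Theorem 2.2.* Let $\ell$ be the least positive integer with $m=2^\ell-1\ge12s\ell$. Minimality gives $m\le24s\ell$, and $\ell=O(\ln s)$. Thus $2\mu m\le C_0s^2\ln s$ for an absolute constant $C_0$.

Put
$$L=\Big\lceil\log_2\frac s{s-r}\Big\rceil,\qquad\sigma_0=\frac1{2^L-1},$$
so that $1+\sigma_0\le s/r$. For $0<h<1$ and $0\le t\le L$, define
$$\rho_t=h^{1-(2^t-1)\sigma_0},\qquad M_t=h^{-2^t\sigma_0}.$$
Then $\rho_0=h$ and $\rho_L=1$. For $t<L$ we have
$$M_t/\rho_t=h^{-1-\sigma_0},\qquad\rho_{t+1}\le hM_t^2. \tag{4}$$

Fix a smooth compactly supported kernel with integral one whose moments of orders $1,\dots,s_0$ vanish. For $f\in\mathcal F^s$, let $f_\rho$ be the convolution of $f$ with this kernel at scale $\rho$. Taylor's theorem gives $|f-f_\rho|\le C\rho^s$, and also $|\partial^\alpha f_\rho|\le C\rho^{s-m}$ for $|\alpha|=m$. Set
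$$g_t=f_{\rho_t}-f_{\rho_{t+1}}\quad(0\le t\le L-2),\qquad g_{L-1}=f_{\rho_{L-1}}.$$
Then $|f-\sum_tg_t|\le Ch^s$. Each $g_t$ is bounded by $C\rho_{t+1}^s$, and its derivatives of order $m$ are bounded by $C\rho_{t+1}^s\rho_t^{-m}$. The Landau–Kolmogorov inequality bounds the intermediate derivatives, so
$$g_t\in C\rho_{t+1}^s\,\mathcal G_{\rho_t}.$$

For layer $t$, apply Lemma 3.2 with $\rho=\rho_t$ and $B_t=\lceil M_t^{1/(6\ell)}\rceil$. By (4) and $m\ge12s\ell$,
$$\rho_{t+1}^sB_t^{-m}\le\rho_{t+1}^sM_t^{-2s}\le h^s,\qquad(B_t^{6\ell}/\rho_t)^d\le Ch^{-d(1+\sigma_0)}. \tag{5}$$

If $D<\mu$, concatenate the $L$ maps $\Phi$, and use the weights $g_t(v)$. This code has at most $\mu mL$ nonzeros.

If $D\ge\mu$, apply Lemma 3.1 once, to all $2\mu mL$ terms from all layers, with tolerance $B_t^{-m}$ in layer $t$. Give a codeword $u$ of layer $t$ the weight $\langle u,g_t\rangle$. This code has at most $d+2\mu mL$ nonzeros. Rounding one term changes the prediction by at most $2B_t^{-m}\sup|g_t|\le Ch^s$.

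In both cases, (5) shows that the size is at most $Ch^{-d(1+\sigma_0)}$ and the error is at most $Ch^s$. The code does not depend on $f$. Choosing $h$ to match a given large $N$ gives error $O(N^{-s/(d(1+\sigma_0))})=O(N^{-r/d})$. ∎

Rounding each term to its nearest codeword would give a discontinuous code with at most $2\mu mL$ nonzeros. The summand $d$ is therefore due to continuity alone.

## 4 Lower Bounds

In this section $X=[0,1]^d$, and the code has at most $k=d+q$ nonzeros, where $q\ge0$. We first find many points at which fewer than $2q$ features are nonzero. We then show that accuracy at these points already requires a large codebook. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

### 4.1 Points with Few Nonzeros

Distances in this subsection are measured in the maximum norm, and dimension means Hausdorff dimension.

**Lemma 4.1 (Flattening)** *For every $0<\Delta\le1$ there is $0<\delta<\Delta/2$, depending only on $\Delta$ and $d$, with the following property. Let $Y\subset X$ and $1\le p\le d$. Suppose that for each set $J$ of $p$ coordinates there is a polynomial $P_J$ of degree at most two in those coordinates, with $\|P_J\|=1$ and $|P_J|\le\delta$ on $Y$. Then there is a Lipschitz map $\pi:\mathbb R^d\to\mathbb R^d$ that moves no point by more than $\Delta$ and sends the $\delta$-neighborhood of $Y$ into a set of dimension at most $p-1$.*

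*Proof.* Let $A$ bound the Lipschitz constants on $[-1,2]^d$ of all unit polynomials of degree at most two. The volume of
$$Z_J=\{y\in[-1,2]^J:\ |P_J(y)|\le(1+2A)\delta\}$$
tends to zero with $\delta$, uniformly in $P_J$. This holds because the unit polynomials form a compact set and each has a zero set of measure zero.

Choose $a$ uniformly in $[0,\Delta)^d$. The expected number of points of $a_J+\Delta\mathbb Z^J$ in $Z_J$ is $\Delta^{-p}\operatorname{vol}(Z_J)$. For small $\delta$, some $a$ therefore makes all these intersections empty.

Call $a_l+\Delta\mathbb Z$ the walls of coordinate $l$. A point within $\delta$ of $Y$ has at most $p-1$ coordinates within $\delta$ of a wall. Otherwise, for some $J$, a point of $a_J+\Delta\mathbb Z^J$ would be within $2\delta$ of the projection of $Y$, and would lie in $Z_J$.

Define $\pi$ one coordinate at a time. A number at distance at least $\delta$ from the walls goes to the midpoint between its two neighboring walls. Near a wall, interpolate linearly. Every image of a point within $\delta$ of $Y$ then has at least $d-p+1$ coordinates in a fixed discrete set. ∎

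**Lemma 4.2 (Sparse Points)** *There is $\tau>0$, depending only on $d$ and $q$, with the following property. Let $\gamma$ be a continuous code with at most $d+q$ nonzeros. Suppose that a linear map $P\mapsto w(P)$ satisfies*
$$|P(x)-w(P)^\top\gamma(x)|\le\tau\|P\|$$
*for all $x\in X$ and all polynomials $P$ of degree at most two. Then $q\ge1$, and $|S(x)|\le2q-1$ for some $x\in X$.*

*Proof.* Put $i_0=\max\{1,2q\}$. We will take $\tau<1$, so the case $P=1$ shows that $S(x)$ is never empty. If the conclusion fails, then
$$i_0\le|S(x)|\le k\qquad\text{for all }x.$$

Set $\Delta_k=1/4$. For $i=k,k-1,\dots,i_0$, let $\delta_i$ be given by Lemma 4.1 for $\Delta_i/2$, and put $\Delta_{i-1}=\delta_i/2$. Let $\tau=\min_i\delta_i$. Define the closed sets
$$X_i=\{x:|S(x)|\le i\},\qquad Y_T=\{x:S(x)\subset T\}.$$
We construct continuous maps $F_i:X\to\mathbb R^d$ and relatively open sets $U_i\supset X_i$ such that, for $i_0\le i\le k$,
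$$\|F_i(x)-x\|_\infty\le\Delta_i,\qquad\dim F_i(U_i)\le i-q-1. \tag{6}$$
We start at $i=i_0-1$ with the identity map and the empty set.

Suppose that $F_{i-1}$ and $U_{i-1}$ are given, and let $T$ be a set of $i$ features. Put $p=i-q$, so that $1\le p\le d$. The polynomials of degree at most two in any $p$ coordinates form a space of dimension at least $2p+1$. This exceeds $i$, because $i\ge2q$. The space therefore contains a unit polynomial $P$ for which $w(P)$ vanishes on $T$, and then $|P|\le\tau$ on $Y_T$. Lemma 4.1 gives a Lipschitz map $\pi_T$ that moves points by at most $\Delta_i/2$. It sends the $\delta_i$-neighborhood of $Y_T$ into a set of dimension at most $i-q-1$.

For distinct $T,T'$ of size $i$, we have $Y_T\cap Y_{T'}\subset X_{i-1}$. The finitely many compact sets $Y_T\setminus U_{i-1}$ are thus pairwise disjoint. Choose disjoint open neighborhoods $O_T$ of them, each within $\delta_i/2$ of its set. Choose continuous functions $\chi_T:X\to[0,1]$, supported in $O_T$ and equal to one on an open neighborhood $O_T'$ of $Y_T\setminus U_{i-1}$. Define
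$$F_i=F_{i-1}+\sum_T\chi_T\cdot(\pi_T\circ F_{i-1}-F_{i-1}),\qquad U_i=U_{i-1}\cup\bigcup_TO_T'.$$
Then $U_i\supset X_i$, and $F_i$ moves points by at most $\Delta_{i-1}+\Delta_i/2\le\Delta_i$.

On $O_T'$ we have $F_i=\pi_T\circ F_{i-1}$, and $F_{i-1}(O_T')$ is within $\delta_i$ of $Y_T$. This part of the image has dimension at most $i-q-1$. The set $F_i(U_{i-1})$ lies in finitely many Lipschitz images of $F_{i-1}(U_{i-1})\times[0,1]$, through the maps $(y,t)\mapsto y+t(\pi_T(y)-y)$. It is therefore empty or has dimension at most $(i-q-2)+1$. This proves (6).

At $i=k$ we have $U_k=X$, so $\dim F_k(X)\le d-1$. However, for every $y\in[1/4,3/4]^d$, the map $x\mapsto y+x-F_k(x)$ sends $X$ into itself. By Brouwer's theorem it has a fixed point, at which $F_k(x)=y$. Thus $F_k(X)$ contains a cube, a contradiction. ∎

We apply this lemma at small scales. Let $\epsilon>E_s(\gamma)$. On $X$, each monomial of degree at most two agrees with a bounded multiple of a function in $\mathcal F^s$. Choosing weights for the monomials and extending linearly gives
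$$|P(x)-w(P)^\top\gamma(x)|\le C\epsilon\|P\|. \tag{7}$$
On a subcube of side $\rho$, rescaled to unit size, the same bound holds with $C\epsilon\rho^{-2}$ in place of $C\epsilon$. Lemma 4.2 now gives the following statement.

**Corollary 4.1 (Density of Sparse Points)** *There is a constant $K$ such that, if $E_s(\gamma)<\epsilon\le K^{-2}$, then $q\ge1$ and every subcube of $X$ of side at least $K\sqrt\epsilon$ contains a point with at most $2q-1$ nonzeros.*

### 4.2 Codes with at Most $d+1$ Nonzeros

*Proof of Theorem 2.1.* For $q=0$, Corollary 4.1 gives $E_s(\gamma)\ge K^{-2}$.

Let $q=1$, and suppose that $E_s(\gamma)<\epsilon$ with $\epsilon$ small. The corollary gives at least $c\epsilon^{-d/2}$ points, at mutual distance at least $K\sqrt\epsilon$, each with exactly one nonzero feature. Suppose that two of them, $x$ and $x'$, use the same feature. Then $\gamma(x')=\theta\gamma(x)$ for some $\theta$. Applying (7) to $P=1$ gives $\theta=1+O(\epsilon)$. Applying it to the coordinate functions then gives $\|x-x'\|\le C\epsilon$, which is impossible for small $\epsilon$. Hence $N\ge c\epsilon^{-d/2}$, and the lower bound follows.

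For the upper bound, take a fixed smooth triangulation of the original domain and subdivide it edgewise [6] to mesh $h$. Its $O(h^{-d})$ hat functions have at most $d+1$ nonzeros at a point, and piecewise linear interpolation has error $O(h^2)$. ∎

### 4.3 Codes of Higher Order

*Proof of the lower bound in Theorem 2.2.* Suppose that order $r$ is attained with $d+q$ nonzeros. By Theorem 2.1, $q\ge1$, and we may assume $q\le d/4$. Put $\kappa=2q$ and $\sigma=s/r-1>0$. Define increasing sequences by
$$a_0=0,\qquad b_j=\frac{2(a_j+\sigma)}{s-1},\qquad a_{j+1}=a_j+b_j+3\sigma.$$
We will show that
$$a_\kappa+\sigma\ge(s-2)/4. \tag{8}$$

To see that this suffices, let $\lambda=1+2/(s-1)<3$. The recursion gives
$$a_\kappa+\sigma=\sigma\lambda^\kappa+3\sigma\frac{\lambda^\kappa-1}{\lambda-1}\le6\sigma\frac{\lambda^\kappa-1}{\lambda-1}=3\sigma(s-1)(\lambda^\kappa-1).$$
Put $\theta=(s-2)/(12(s-1))<1$. Then (8) and Bernoulli's inequality yield
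$$e^{4q/(s-1)}\ge\lambda^\kappa\ge1+\frac\theta\sigma\ge\Big(1+\frac1\sigma\Big)^\theta=\Big(\frac s{s-r}\Big)^\theta.$$
Taking logarithms gives $q\ge\frac{s-2}{48}\ln\frac s{s-r}$.

Suppose now that (8) fails. Then, for $0\le j\le\kappa$,
$$0<b_j<1/2,\qquad1+(s-1)b_j<s/2. \tag{9}$$
Let $h\to0$ through reciprocals of integers. By assumption, there is a code with
$$E_s(\gamma)<\epsilon:=h^s,\qquad N\le Ch^{-d(1+\sigma)}.$$
We will find points whose code vectors are linearly dependent, although $\mathcal F^s$ can take arbitrary values $\pm2\epsilon$ at them.

*Step 1: sparse points.* Divide $X$ into cells of side $h$. Since $s>2$, for small $h$ we can divide each cell into equal subcubes whose side lies between $K\sqrt\epsilon$ and $2K\sqrt\epsilon$. By Corollary 4.1, each subcube contains a point with at most $\kappa$ nonzeros. Choose one such point for each subcube. Let $\mathcal P_Q$ be the resulting family for the cell $Q$, counted with multiplicity.

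Let $2K\sqrt\epsilon\le\delta\le h$. Comparing volumes shows that, for every affine subspace $A$ of dimension at most $d/2$,
$$\#\{y\in\mathcal P_Q:\operatorname{dist}(y,A)\le\delta\}\le C(\delta/h)^{d/2}|\mathcal P_Q|. \tag{10}$$

*Step 2: shared features.* For a set $T$ of features, put
$$\mathcal P_{Q,T}=\{y\in\mathcal P_Q:T\subset S(y)\}.$$
In each cell, choose $T=T_Q$ with $|T|\le\kappa$ to maximize $|\mathcal P_{Q,T}|h^{-da_{|T|}}$. Write $Y_Q=\mathcal P_{Q,T_Q}$. Some value $j=|T_Q|$ occurs in at least $h^{-d}/(\kappa+1)$ cells. Fix this value, and define
$$\rho=h^{1-b_j},\qquad p=h^{d(b_j+2\sigma)},\qquad\delta=K'h^{1+(s-1)b_j}.$$
The constant $K'$ is chosen in Step 4. By (9), the bound (10) applies to this $\delta$ when $h$ is small.

From the cells with $|T_Q|=j$, greedily select $n\ge c\rho^{-d}$ cells whose centers are at least $5\rho$ apart in the maximum norm. For a selected cell, and every nonempty set $U$ of features disjoint from $T_Q$, maximality gives
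$$|Y_Q|\ge h^{da_j}|\mathcal P_Q|,\qquad|\mathcal P_{Q,T_Q\cup U}|\le(h^{d\sigma}p)^{|U|}|Y_Q|. \tag{11}$$
The first inequality compares $T_Q$ with the empty set. The second uses $a_{i+1}-a_i\ge b_j+3\sigma$ for $i\ge j$, and its left side is zero if $j+|U|>\kappa$.

*Step 3: sampling the other features.* Let $R_0,\dots,R_j$ be independent random subsets of the features, each containing every feature independently with probability $p$. Then
$$\mathbb E\sum_i|R_i|=(j+1)pN\le Ch^{d\sigma}\rho^{-d}=o(n). \tag{12}$$

Fix a selected cell and an index $i$. For $y\in Y_Q$, let
$$W(y)=p^{-|S(y)\setminus T_Q|}\,\mathbf 1\{S(y)\setminus T_Q\subset R_i\},\qquad Z=\sum_{y\in Y_Q}W(y).$$
We have $\mathbb EW(y)=1$. Also $\mathbb EW(y)W(y')=p^{-|U|}$, where $U=(S(y)\cap S(y'))\setminus T_Q$. By (11),
$$\operatorname{Var}Z\le\sum_{y\in Y_Q}\ \sum_{\emptyset\ne U\subset S(y)\setminus T_Q}p^{-|U|}|\mathcal P_{Q,T_Q\cup U}|\le2^\kappa h^{d\sigma}|Y_Q|^2.$$
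Hence $Z\ge|Y_Q|/2$ with probability $1-o(1)$. On this event, draw $y_i\in Y_Q$ with probabilities $W(y)/Z$. Otherwise declare the draw a failure. A successful draw satisfies $S(y_i)\subset T_Q\cup R_i$, and each member of $Y_Q$ is drawn with unconditional probability at most $2/|Y_Q|$.

Within one cell, the $j+1$ draws are independent. Condition on all of them except $y_i$. By (10) and (11), the probability that $y_i$ is within $\delta$ of the affine hull of the others is at most
$$C(\delta/h)^{d/2}h^{-da_j}=C(K')^{d/2}h^{d\sigma}=o(1).$$
Call the cell good if all its draws succeed and each is farther than $\delta$ from the affine hull of the others. For $j=0$ the last condition is empty. Each selected cell is good with probability $1-o(1)$, uniformly over the cells.

By Markov's inequality and (12), some outcome has $n'\ge n/2$ good cells and $\sum_i|R_i|<n/2$. The good cells supply $(j+1)n'$ distinct points. Their supports together contain at most $jn'+\sum_i|R_i|<(j+1)n'$ features. There are therefore coefficients $\beta_y$ on these points, not all zero, with
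$$\sum_y\beta_y\gamma(y)=0. \tag{13}$$

*Step 4: a target function.* The points in a good cell are the vertices of a simplex whose heights exceed $\delta$. Its barycentric coordinates, extended to $\mathbb R^d$ by orthogonal projection, have gradients of norm at most $1/\delta$. So there is an affine function $\phi_Q$ with
$$\phi_Q(y_i)=2\epsilon\operatorname{sign}(\beta_{y_i}),\qquad\|\nabla\phi_Q\|\le2(j+1)\epsilon/\delta.$$
Fix a smooth function $\zeta$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. With $x_Q$ the center of $Q$, put
$$f(x)=\sum_{Q\text{ good}}\phi_Q(x)\,\zeta\big((x-x_Q)/\rho\big).$$
The summands have disjoint supports. Since $\delta\le\rho$ and $\epsilon\rho/\delta=\rho^s/K'$, we have
$$|\partial^\alpha f|\le C\rho^{s-|\alpha|}/K'\qquad(|\alpha|\le s_0+1),$$
with $C$ independent of $K'$. The bound of order $s_0+1$ controls the Hölder quotient at distances below $\rho$, and the bound of order $s_0$ controls it at larger distances. Thus $f\in\mathcal F^s$ if $K'$ is a large enough constant.

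Choose $w$ with $|f-w^\top\gamma|\le\epsilon$ on $X$. By (13),
$$2\epsilon\sum_y|\beta_y|=\sum_y\beta_yf(y)=\sum_y\beta_y\big(f(y)-w^\top\gamma(y)\big)\le\epsilon\sum_y|\beta_y|.$$
This contradiction proves (8). ∎

## 5 Conclusion

We have studied the uniform approximation of Hölder functions by continuous sparse codes. Convergence needs $d+1$ nonzeros, and with exactly that many, the order of single-layer LCC is optimal. Higher order does not require the products of first- and second-layer codes used in [10]. Every order below the smoothness is reached by adding a number of nonzeros that is independent of the dimension. For fixed smoothness $s>2$ and $d\ge\log(1/\eta)$, this number is $\Theta_s(\log(1/\eta))$ at order $(1-\eta)s$, where $\eta\le1/2$.

These results concern rates as $N\to\infty$ on a fixed domain. The constants are large, the codes are not learned from data, and we do not control their Lipschitz constants. Three questions remain open. The two sides of (1) differ in their dependence on $s$, so that for very smooth targets in high dimension, order $r$ needs between a constant times $r$ and a constant times $r^2\log r$ extra nonzeros. We do not know whether $d+2$ nonzeros already allow an order above two in every dimension. Finally, it would be useful to know whether a trainable encoder can reach the sparsity obtained here.
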